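\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\allowdisplaybreaks

\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\XX{\mathbb X}
\def\C{\mathcal C}
\def\W{\mathcal W}
\def\bbeta{\boldsymbol\beta}
\def\bxi{\boldsymbol\xi}
\def\diag{\mathrm{diag}}
\def\vol{\mathrm{vol}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Largest Excursions of Gradient Descent with Dropout Regularization in Linear Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In linear regression, gradient descent with dropout and learning rate $\alpha$ has stationary fluctuations of size $O(\sqrt\alpha)$ in every $L^q$ with $q<\infty$. This paper asks what happens at $q=\infty$, that is, how far the dropout masks can carry the iterates. We determine the growth of the radius $R$ of the stationary support for an $n\times d$ Gaussian design. After normalization, $\log R$ has exact order $d^2/n$ for $2\le n=O(d)$. Up to logarithmic factors, it has order $d^3/n^2$ for $d\le n\le d^{4/3}$ and order $d/\sqrt n$ for $d^{4/3}\le n\le d^2$. A single observation is exceptional and gives $(1/2+o(1))d\log d$. These laws hold for every retaining probability and for arbitrarily small learning rates. In particular, even for an almost orthogonal Gaussian design, about $d^2$ observations are needed to rule out superpolynomial excursions. The upper bounds follow from deterministic inequalities that cover arbitrary sequences of masks.
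\end{abstract}

\noindent\textbf{\textit{Keywords:}} dropout regularization, stationary distribution, successive projections, random design, phase transition

\section{Introduction}

Dropout trains a model by updating a random subset of its units in each iteration (Srivastava et al., 2014). In linear regression with design $X$ and outcome $\bm y$, one iteration is a gradient step for the regression of $\bm y$ on a random subset of the columns. The $2^d$ subset regressions generally have no common solution, and the iterates keep moving (Clara et al., 2024).

Li et al.\ (2024) analyzed this motion through geometric-moment contraction. They proved that for $\alpha\|X^\top X\|<2$ the recursion contracts in $L^q$ for every finite $q$, even when $X^\top X$ is singular. It therefore has a unique stationary distribution $\pi_\alpha$, and they showed that its fluctuations are $O(\sqrt\alpha)$ in each of these norms. The contraction is lost at $q=\infty$, since a dropped coordinate does not move. We ask about this endpoint: \emph{how far does the support of $\pi_\alpha$ extend?}

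The radius $R_\alpha$ of the support is the limit superior of the norms of the iterates in almost every run. Up to a factor of two, it is also the best bound on iterates started at the origin that is valid for every way of choosing the masks, including scheduled and data-dependent rules. It turns out that $R_\alpha$ can be exponentially larger than a typical iterate, and that good conditioning of the design does not prevent this.

\textit{Contributions.} The main results are as follows.
\begin{itemize}
\item[(1)] We bound $R_\alpha$ for an arbitrary design by a product of at most $d$ reciprocal singular values, each to the first power (Theorem~\ref{thm_chain}). Two smaller bounds hold for nearly orthogonal designs (Theorem~\ref{thm_orth}).
\item[(2)] For Gaussian designs we prove upper and lower bounds that identify three growth regimes, with transitions at $n=d$ and $n=d^{4/3}$ (Theorem~\ref{thm_gauss}). The bounds on the normalized logarithmic radius match up to constants for $2\le n=O(d)$, and up to logarithmic factors for larger $n$.
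\item[(3)] For one observation we find the leading constant (Theorem~\ref{thm_one}). A second observation increases the radius from $d^{d/2+o(d)}$ to $e^{\Theta(d^2)}$.
\item[(4)] The threshold $2/\|X^\top X\|$, which Li et al.\ (2024) examined numerically for $q=2$, is exact for $q=\infty$ (Corollary~\ref{cor_range}).
\end{itemize}

Section~\ref{sec_dropout} describes the stationary support. Section~\ref{sec_fixed} treats fixed designs, and Section~\ref{sec_gauss} treats Gaussian designs. The proofs are collected in the Appendix.

\subsection{Background}

\textbf{Constant learning rates.} Stationary laws of stochastic gradient methods have been studied through Gaussian approximation (Wang et al., 2026), large deviations (Azizian et al., 2024) and fractal dimension (Camuto et al., 2021). Power tails appear when some updates expand (Kesten, 1973; G\"urb\"uzbalaban et al., 2021). For separable objectives, Shirokoff and Zaleski (2024) located the stationary supports in explicit rectangles. Dropout with a nonorthogonal design is not separable, and the growth found here comes from the interaction between coordinates.

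\noindent\textbf{Successive projections.} The closest earlier results concern projections applied in an arbitrary order. Aharoni et al.\ (1984) proved that the orbits are bounded for a finite family of hyperplanes. Meshulam (1996) extended this to affine subspaces, and Bauschke and Tung (2025) to relaxed projections onto polyhedra. Vladimirov et al.\ (2000) and G\"unt\"urk and Thao (2019) obtained related bounds on the lengths of linear trajectories. A dropout step is a product of relaxed projections onto hyperplanes, so the finiteness of $R_\alpha$ can be deduced from this literature. Our subject is its size. We borrow from that work the idea of an induction over subfamilies of the maps. The new point in Theorem~\ref{thm_chain} is that the successive losses multiply to a determinant, which we can estimate to the correct order. The lower bound for $n=1$ rests on the ill-conditioned $0/1$ matrices of Alon and V\~u (1997), whose construction builds on H\aa stad (1994).

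\subsection{Notation}

Write $[d]=\{1,\ldots,d\}$. For $S\subset[d]$, let $\bm 1_S$ be its indicator vector, $D_S=\diag(\bm 1_S)$, and $\RR^S$ the space of vectors in $\RR^d$ supported on $S$. The columns of $X$ are $\bm x_1,\ldots,\bm x_d$. The submatr\mbox{ix} with columns $S$ is $X_S$, and $X_{I,S}$ retains only the rows $I$. We put $\vol(X_S)=\det(X_S^\top X_S)^{1/2}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $P_U$ is the orthogonal projection onto a subspace $U$. A Gaussian matrix has independent standard normal entries. Positive constants $c,C$ may change from line to line.

\section{Dropout Regularization and the Stationary Support}\label{sec_dropout}

Let $X\in\RR^{n\times d}$ have no zero column, and let $\bm y\in\RR^n$. Set $\XX=X^\top X$ and $\bm g=X^\top\bm y$, and assume $\bm g\ne0$. The update with mask $S\subset[d]$ and its linear part are
\begin{equation}\label{eq_update}
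f_S(\bbeta)=\bbeta+\alpha D_SX^\top(\bm y-XD_S\bbeta),\qquad A_S=I_d-\alpha D_S\XX D_S.
\end{equation}
The dropout iterates are $\bbeta_k=f_{S_k}(\bbeta_{k-1})$, where each coordinate belongs to each mask independently with probability $p\in(0,1)$. We always condition on $(X,\bm y)$.

Unless stated otherwise, $0<\alpha\|\XX\|<2$, so that $\|A_S\|\le1$. By Theorem 1 of Li et al.\ (2024), two sequences driven by the same random masks approach each other geometrically in $L^2$, and $\bbeta_k$ converges in distribution, from every initial vector, to a unique stationary law $\pi_\alpha$.

\begin{definition}[Stationary radius]
Let $\Omega_\alpha$ be the support of $\pi_\alpha$ and $\C_\alpha$ its closed convex hull. Define
\[
R_\alpha=\sup_{\bbeta\in\Omega_\alpha}\|\bbeta\|=\lim_{q\to\infty}\Big(\int\|\bbeta\|^q\,\pi_\alpha(d\bbeta)\Big)^{1/q},
\qquad s=\frac{\|\bm g\|}{\|\XX\|}.
\]
\end{definition}

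We measure $R_\alpha$ in units of $s$. For comparison, the mean of $\pi_\alpha$ is the $\ell^2$-regularized estimator $\tilde\bbeta=(p\XX+(1-p)\mathrm{Diag}(\XX))^{-1}\bm g$, where $\mathrm{Diag}(\XX)$ is the diagonal part of $\XX$. It satisfies
\[
1\le\frac{\|\tilde\bbeta\|}{s}\le\frac{\|\XX\|}{(1-p)\min_j\XX_{jj}}.
\]
Call a set \emph{invariant} if every $f_S$ maps it into itself.

\begin{lemma}[Characterization of the support]\label{lem_support}\
\begin{itemize}
\item[(i)] $\Omega_\alpha$ is the smallest nonempty closed invariant set. In particular, it does not depend on $p$.
\item[(ii)] If $0<\alpha'\le\alpha$, then $\C_\alpha$ is invariant at rate $\alpha'$, and $R_{\alpha'}\le R_\alpha$.
\item[(iii)] Every sequence of masks satisfies $\sup_k\|\bbeta_k\|\le\|\bbeta_0\|+2R_\alpha$. For random masks, $\limsup_k\|\bbeta_k\|=R_\alpha$ almost surely.
\end{itemize}
\end{lemma}

\section{Bounds for Fixed Designs}\label{sec_fixed}

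\subsection{General Designs}

\begin{definition}[Chain condition number]
A sequence of masks $S_1,\ldots,S_m$ is a chain if the subspaces
\[
K_0=\RR^d,\qquad K_j=K_{j-1}\cap\ker(XD_{S_j})
\]
are strictly decreasing. Let $\sigma_j$ be the smallest nonzero singular value of $XD_{S_j}$ restricted to $K_{j-1}$. Define
\[
\chi(X)=\max_{\text{chains}}\ \prod_{j=1}^m\frac{\|X\|}{\sigma_j}.
\]
\end{definition}

\begin{theorem}[Radius for general designs]\label{thm_chain}
If $\alpha\|\XX\|\le2-\eta$ for some $\eta\in(0,1]$, then
\[
R_\alpha\le\Big(\frac{90}{\eta}\Big)^d\chi(X)\,\frac{\|\bm y\|}{\|X\|}.
\]
\end{theorem}

The updates do not change if $\bm y$ is projected onto the column space of $X$. The chain consisting of the full mask shows that this projection has norm at most $\chi(X)\|\bm g\|/\|X\|$. Consequently,
\begin{equation}\label{eq_chain_s}
R_\alpha\le(90/\eta)^d\chi(X)^2s.
\end{equation}

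\subsection{Nearly Orthogonal Designs}

The factor $(90/\eta)^d$ is too large when the columns are almost orthogonal. Part (ii) of the next result uses the correlations between individual columns to replace the square of the spectral error by its fourth power.

\begin{theorem}[Radius for nearly orthogonal designs]\label{thm_orth}
Let $\XX=\lambda(I_d+N)$ with $\lambda>0$, $\|N\|\le\epsilon$ and $\max_{i,j}|N_{ij}|\le\mu$. Suppose that $\alpha\lambda\le2-\eta$ and $\epsilon\le\eta/4$, where $\eta\in(0,1]$.
\begin{itemize}
\item[(i)] Every $\bbeta\in\Omega_\alpha$ satisfies $\|\bbeta-\bm g/\lambda\|^2\le(e^{16d\epsilon^2/\eta^2}-1)\|\bm g/\lambda\|^2$.
\item[(ii)] If $m\in[d]$ satisfies $16m\mu\le\eta$ and $1024\,m\epsilon^4\le\eta^4$, then
\[
R_\alpha\le2\Big(\frac{9d^2}{\eta}\Big)^{\lceil d/m\rceil}\frac{\|\bm g\|}{\lambda}.
\]
\end{itemize}
\end{theorem}

\subsection{Lower Bounds and the Range of the Learning Rate}

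We use two mechanisms to produce large iterates. Neither depends on $\alpha$. The first applies when many subsets of the columns can interpolate the outcome.

\begin{lemma}[Simultaneous interpolation]\label{lem_interp}
Let $\mathcal F$ be a family of masks with union $T$. If the equations $XD_S\bbeta=\bm y$, $S\in\mathcal F$, have exactly one solution $\bbeta^\star\in\RR^T$, then $R_\alpha\ge\|\bbeta^\star\|$.
\end{lemma}

The second mechanism uses dropped coordinates as storage. A group of coordinates pushes another coordinate in one step. The group is then restored while that coordinate is dropped, and the push is repeated. To formalize this, let $\C(T)\subset\RR^T$ be the set $\C_\alpha$ for the design $X_T$, with the same $\bm y$ and $\alpha$. By Theorem~\ref{thm_chain}, the symmetric convex set $\W(T)=\C(T)-\C(T)$ is compact.

\begin{lemma}[Transfer between coordinates]\label{lem_transfer}
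Let $T\subset[d]$ be nonempty.
\begin{itemize}
\item[(i)] $\W(T)$ increases with $T$. It is mapped into itself by $D_S$, $A_S$ and $\exp(-tD_S\XX D_S)$ for all $S\subset T$ and $t\ge0$.
\item[(ii)] For every $j$ we have $R_\alpha\ge|g_j|/\XX_{jj}$. For $i\ne j$,
\[
\frac{\XX_{ij}g_j}{\XX_{ii}\XX_{jj}}\,\bm e_i\in\W(\{i,j\}).
\]
\item[(iii)] If $\bm z\in\W(T)$ and $L\cap T=\emptyset$, then $\W(T\cup L)$ contains every $\bm w\in\RR^L$ with
\[
|w_i|\le\frac1{2\XX_{ii}}\sum_k|\XX_{ik}z_k|,\qquad i\in L.
\]
\end{itemize}
\end{lemma}

Part (ii) bounds the diameter of $\Omega_\alpha$ from below uniformly in $\alpha$. Thus the $O(\sqrt\alpha)$ moment bound does not extend to $q=\infty$. The lemma also determines the learning rate at which boundedness fails.

\begin{corollary}[Learning-rate threshold for bounded iterates]\label{cor_range}
Let $d\ge2$, and suppose that the graph on $[d]$ with edges $\{i,j\}$ for $\XX_{ij}\ne0$ is connected. If $\alpha\|\XX\|>2$, then from every initial vector some sequence of masks produces unbounded iterates. Moreover, any stationary distribution has an infinite $q$-th moment whenever $p^d(\alpha\|\XX\|-1)^q>1$.
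\end{corollary}

\section{Growth of the Radius for Gaussian Designs}\label{sec_gauss}

Define
\[
\Lambda(n,d)=
\begin{cases}
d^2/n,&n\le d,\\
d^3/n^2,&d\le n\le d^{4/3},\\
d/\sqrt n,&n\ge d^{4/3}.
\end{cases}
\]

\begin{theorem}[Radius for Gaussian designs]\label{thm_gauss}
Fix $\eta\in(0,1]$ and $\gamma\ge1$. There are constants $c,C>0$, depending only on $\eta$ and $\gamma$, with the following property. Let $X$ be an $n\times d$ Gaussian matrix with $n,d\ge2$. With probability at least $1-C/d$, simultaneously for all $\bm y$ with $X^\top\bm y\ne0$, all $p\in(0,1)$ and all $0<\alpha\le(2-\eta)/\|\XX\|$,
\[
c\,\Lambda(n,d)-C\log d\ \le\ \log\frac{R_\alpha}{s}\ \le\
\begin{cases}
C\Lambda(n,d),&\text{if }n\le\gamma d,\\
C\big(1+\Lambda(n,d)\big)(\log d)^{3/2},&\text{for every }n,\\
C,&\text{if }n\ge d^2.
\end{cases}
\]
\end{theorem}

Since the event is uniform in $\bm y$, the theorem applies to $\bm y=X\bbeta^*+\bm\epsilon$ for any signal and any noise. In the proportional regime, $R_\alpha/s=e^{\Theta(d)}$ on both sides of $n=d$. For $n=\lceil d^\nu\rceil$ with $1<\nu<2$, the condition number of $X$ tends to one, while $R_\alpha/s$ grows like the exponential of a power of $d$.

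The upper bound for $n=O(d)$ comes from the following estimate. A direct union bound over chains would give only $O(d^2)$. The proof shows that all but $2d/n$ steps of a chain merely set some coordinates to zero, and that these steps can be factored out of the relevant determinant.

\begin{lemma}[Chain condition number of a Gaussian design]\label{lem_chi}
If $X$ is Gaussian and $n\le\gamma d$, then $\log\chi(X)\le C_\gamma d^2/n$ with probability at least $1-2e^{-d/2}$.
\end{lemma}

\begin{remark}[Interpretation of the three regimes]
For $n\ll d$, the masks can encode a linear system with a pivot that is a signed sum of order $d^2/n$ numbers. The pigeonhole principle makes this pivot exponentially small. For $n\gg d$, the lower bounds use Lemma~\ref{lem_transfer}. Storing a vector on $m$ unused coordinates multiplies its $\ell^1$-norm by a factor of order $m/\sqrt n$. If the stored vector is then spread over a reusable set of order $d$ coordinates, the factor becomes $\sqrt m\,d/n$. One doubling therefore uses up an order of $\min(\sqrt n,n^2/d^2)$ coordinates. The two costs agree at $n=d^{4/3}$.
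\end{remark}

For $n=1$, the substitution $\beta_i\mapsto x_i\beta_i$ makes the coefficients of all interpolation equations integers. This limits the size of their solutions, and the growth is slower.

\begin{theorem}[Radius for a single observation]\label{thm_one}
Fix $\eta\in(0,1]$, and let $X$ be a $1\times d$ Gaussian matrix. Uniformly over $y\ne0$, $p\in(0,1)$ and $0<\alpha\le(2-\eta)/\|\XX\|$,
\[
\log\frac{R_\alpha}{s}=\Big(\frac12+o_{\PP}(1)\Big)d\log d,\qquad d\to\infty.
\]
\end{theorem}

\begin{remark}[Scope]
These results concern the size of the excursions. We do not estimate how long independent masks take to produce them. We also leave open the boundary case $\alpha\|\XX\|=2$ and the logarithmic gap in Theorem~\ref{thm_gauss} for $d\ll n\ll d^2$.
\end{remark}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\small
\item Aharoni, R., Duchet, P. and Wajnryb, B. (1984). Successive projections on hyperplanes. \emph{J. Math. Anal. Appl.} 103, 134--138.
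\item Alon, N. and V\~u, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A} 79, 133--160.
\item Azizian, W., Iutzeler, F., Malick, J. and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.
\item Bauschke, H. H. and Tung, T. T. (2025). On a result by Meshulam. Preprint.
\item Camuto, A., Deligiannidis, G., Erdogdu, M. A., G\"urb\"uzbalaban, M., \c Sim\c sekli, U. and Zhu, L. (2021). Fractal structure and generalization properties of stochastic optimization algorithms. arXiv:2106.04881.
\item Clara, G., Langer, S. and Schmidt-Hieber, J. (2024). Dropout regularization versus $\ell_2$-penalization in the linear model. \emph{J. Mach. Learn. Res.} 25.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.\ I, 317--366.
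\item Guillemin, V. and Pollack, A. (1974). \emph{Differential Topology}. Prentice-Hall.
\item G\"unt\"urk, C. S. and Thao, N. T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. Preprint.
\item G\"urb\"uzbalaban, M., \c Sim\c sekli, U. and Zhu, L. (2021). The heavy-tail phenomenon in SGD. \emph{International Conference on Machine Learning}.
\item H\aa stad, J. (1994). On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.} 7, 484--492.
\item Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 207--248.
\item Li, J., Schmidt-Hieber, J. and Wu, W. B. (2024). Asymptotics of stochastic gradient descent with dropout regularization in linear models. arXiv:2409.07434.
\item Meshulam, R. (1996). On products of contractions. \emph{Discrete Math.} 154, 307--310.
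\item Shirokoff, D. and Zaleski, P. (2024). Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243.
\item Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I. and Salakhutdinov, R. (2014). Dropout: a simple way to prevent neural networks from overfitting. \emph{J. Mach. Learn. Res.} 15, 1929--1958.
\item Vladimirov, A., Elsner, L. and Beyn, W.-J. (2000). Stability and paracontractivity of discrete linear inclusions. \emph{Linear Algebra Appl.} 312, 125--134.
\item Wang, Z., Wang, Y., Narang, I., Wang, F., Wang, Y. and Maguluri, S. T. (2026). Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.
\end{list}

\appendix

\section{Some Useful Lemmas}

\begin{lemma}[Davidson and Szarek, 2001]\label{lem_DS}
Let $Z$ be an $n\times k$ Gaussian matrix and $t\ge0$. Then $\PP(\|Z\|>\sqrt n+\sqrt k+t)\le e^{-t^2/2}$. For $k\le n$, also $\PP(\sigma_{\min}(Z)<\sqrt n-\sqrt k-t)\le e^{-t^2/2}$. In particular, if $n\ge4k$, then $\|Z^\top Z/n-I_k\|\le6\sqrt{k/n}$ with probability at least $1-2e^{-k/2}$.
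\end{lemma}

\begin{lemma}[Alon and V\~u, 1997]\label{lem_AV}
The largest absolute value of an entry of $B^{-1}$, over all invertible $B\in\{0,1\}^{k\times k}$, is $k^{(1/2+o(1))k}$.
\end{lemma}

\begin{lemma}[Small values of multilinear forms]\label{lem_multi}
Let $F$ be a nonzero multilinear form in $k$ independent standard Gaussian vectors. For $t>0$,
\[
\PP\big(|F|\le t(\EE F^2)^{1/2}\big)\le2^k\sqrt t.
\]
\end{lemma}

\begin{proof}
If $\bm z$ is a nonzero centered Gaussian vector, then $\|\bm z\|^2/\EE\|\bm z\|^2$ is a convex combination of squares of standard normal variables. For one such variable $Z$, we have $\EE|Z|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$. Jensen's inequality gives $\EE\|\bm z\|^{-1/2}\le2(\EE\|\bm z\|^2)^{-1/4}$. Contract the coefficient tensor of $F$ with the $k$ vectors in turn, and apply this inequality conditionally at each stage. We obtain $\EE|F|^{-1/2}\le2^k(\EE F^2)^{-1/4}$, and Markov's inequality completes the proof.
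\end{proof}

\section{Proofs in Section~\ref{sec_dropout}}

\begin{proof}[Proof of Lemma~\ref{lem_support}]
Every mask has positive probability, so stationarity makes $\Omega_\alpha$ invariant. Iterates started in a closed invariant set stay there and converge in distribution to $\pi_\alpha$. That set therefore contains $\Omega_\alpha$. This proves (i).

Since the updates are affine, $\C_\alpha$ is invariant. An update at rate $\alpha'$ is a convex combination of the identity and the update at rate $\alpha$. Together with (i), this proves (ii).

For (iii), compare $\bbeta_k$ with a sequence driven by the same masks and started in $\Omega_\alpha$. Their distance is nonincreasing, which gives the deterministic bound. For random masks, take the comparison sequence to be stationary. It is ergodic because $\pi_\alpha$ is unique, so the limit superior of its norms is $R_\alpha$. The distance between the two sequences decreases and tends to zero in $L^2$, hence almost surely.
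\end{proof}

\section{Proofs in Section~\ref{sec_fixed}}

\subsection{Proof of Theorem~\ref{thm_chain}}

\begin{proof}
Rescale so that $\|X\|=\|\bm y\|=1$. By Lemma~\ref{lem_support}(ii), we may take $\alpha=2-\eta$. Let $\bbeta'=f_S(\bbeta)$ and $\bm r=XD_S\bbeta-\bm y$. Then
\begin{equation}\label{eq_energy}
\|\bbeta'\|^2-\|\bbeta\|^2\le\alpha\big(2\|\bm r\|-\eta\|\bm r\|^2\big)\le\frac4\eta-\frac\eta2\|\bm r\|^2,
\qquad \|XD_S\bbeta'-\bm y\|\le\|\bm r\|.
\end{equation}

Consider a trajectory with arbitrary masks and initial vector. For a time interval $J=[a,b]$, define its \emph{gain} to be $\|\bbeta_b\|^2-\|\bbeta_a\|^2$ and its \emph{span} to be
\[
U_J=\sum_{a<k\le b}\mathrm{range}(D_{S_k}X^\top).
\]
An interval with $a=b$ has gain zero and span $\{0\}$. On $J$, the component of the iterates in $U_J^\perp$ is constant and does not affect the other component.

For a span $U$, let $\chi_U$ be the maximum of $\prod_j\sigma_j^{-1}$ over chains ending in $K_m=U^\perp$, with $\chi_{\{0\}}=1$. Put $M=90/\eta$ and $\rho_U=M^{\dim U}\chi_U$. If $U\subsetneq W$ are spans, then a chain for $U$ extends to a chain for $W$. Since $\sigma_j\le1$, it follows that $\rho_U\le\rho_W/M$. We prove by induction on $\dim U_J$ that
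\begin{equation}\label{eq_claim}
\|P_{U_J}\bbeta_b\|\le\rho_{U_J}\quad\text{whenever $J=[a,b]$ has nonnegative gain.}
\end{equation}
Notice that \eqref{eq_claim} bounds the gain of $J$ by $\rho_{U_J}^2$. Dimension zero is trivial. Suppose that \eqref{eq_claim} fails for $W=U_J\ne\{0\}$ and holds in smaller dimensions. After projecting, we may assume that the iterates on $J$ lie in $W$.

\textbf{Step 1.} We select a minimal interval. There is a subinterval of $J$ with span $W$ and nonnegative gain on which
\begin{equation}\label{eq_high}
\|\bbeta_k\|^2\ge\rho_W^2/2
\end{equation}
throughout. Indeed, if $J$ does not satisfy \eqref{eq_high}, take the part of $J$ after the last violation. By \eqref{eq_energy}, its gain is at least $\rho_W^2/2-4/\eta>\rho_W^2/M^2$. The induction hypothesis forces its span to be $W$. Let $I$ be a shortest interval with these three properties.

Among the proper subintervals of $I$, choose one, say $I^*$, with the largest gain $G\ge0$. By minimality, its span $U_0$ differs from $W$. Write $\rho=\rho_{U_0}\ge1$. The induction hypothesis gives $G\le\rho^2$, and $\|P_{U_0}\bbeta_k\|\le\rho$ at the right endpoint of $I^*$.

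Removing a subinterval with at least one step from $I$ leaves two proper subintervals. Its gain is therefore at least $-2G$. The gain of $I$ itself is at most $G+4/\eta$. Thus the squared norms on $I$ differ by at most $6\rho^2/\eta$. Moreover, \eqref{eq_energy} gives $\|\bm r\|\le4\rho/\eta$ at every step of $I$. With $\theta=5\rho/\eta$, we obtain:
\begin{itemize}
\item[(a)] $\|XD_S\bbeta\|\le\theta$ at both endpoints $\bbeta$ of any step of $I$ with mask $S$;
\item[(b)] on any subinterval of $I$ with span $U$, the values $\|P_U\bbeta_k\|$ differ by at most $\theta$.
\end{itemize}

\textbf{Step 2.} Enlarge $I^*$ to $I$ one step at a time. Let $U_0\subsetneq\cdots\subsetneq U_h=W$ be the spans that occur. Let $I_j$ be the largest interval in this procedure with span $U_j$, and set $u_j=\max_{k\in I_j}\|P_{U_j}\bbeta_k\|$. By (b), $u_0\le2\theta$.

The step that enlarges $U_{j-1}$ to $U_j$ has an endpoint $\bbeta$ on $I_{j-1}$. Let $S$ be its mask, and let $\sigma_j$ be the smallest nonzero singular value of $XD_S$ on $U_{j-1}^\perp$. By (a), the vector $\bm v=(P_{U_j}-P_{U_{j-1}})\bbeta$ satisfies
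\[
\sigma_j\|\bm v\|\le\|XD_S\bm v\|\le\theta+u_{j-1}.
\]
By (b), $u_j\le u_{j-1}+\|\bm v\|+\theta$. Hence $u_j+\theta\le3(u_{j-1}+\theta)/\sigma_j$. Since $h\ge1$ and $\chi_{U_0}\prod_{j=1}^h\sigma_j^{-1}\le\chi_W$,
\[
u_h\le\frac{15}{\eta}\,3^h\rho\prod_{j=1}^h\sigma_j^{-1}
\le\frac{15}{\eta}\Big(\frac3M\Big)^h\rho_W\le\frac{\rho_W}2.
\]
This contradicts \eqref{eq_high} and proves \eqref{eq_claim}.

If $\bbeta_0=0$, then $\bbeta_k\in U_{[0,k]}$ and $[0,k]$ has nonnegative gain. All points reachable from the origin therefore have norm at most $M^d\chi(X)$. Their closure is invariant and contains $\Omega_\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_orth}}

Since $(2-\eta)(1+\epsilon)<2$, Lemma~\ref{lem_support}(ii) allows us to take $\alpha\lambda=2-\eta$. Put $\widetilde N=-(2-\eta)N/\eta$. Its norm is at most $2\epsilon/\eta$, its entries are at most $2\mu/\eta$ in absolute value, and
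\begin{equation}\label{eq_flip}
A_S=(1-\eta)(I_d-2D_S)+\eta\big(D_{S^c}+D_S\widetilde ND_S\big).
\end{equation}
The matrix $I_d-2D_S$ only changes signs of coordinates.

\begin{proof}[Proof of Theorem~\ref{thm_orth}(i)]
Write $\bar{\bm g}=\bm g/\lambda$ and $\bm z=\bbeta-\bar{\bm g}$. The updated value of $\bm z$ is $(1-\eta)(I_d-2D_S)\bm z+\eta\bm z^\sharp$, where
\[
\bm z^\sharp=D_{S^c}\bm z+D_S\widetilde ND_S(\bm z+\bar{\bm g}).
\]
Let $\theta=8\epsilon^2/\eta^2\le1/2$ and $V_k=(1-\theta)^{-d}(1-(1-\theta)^k)\|\bar{\bm g}\|^2$. Consider the set of $\bm z$ with $\|D_T\bm z\|^2\le V_{|T|}$ for all $T\subset[d]$. It is closed, convex and preserved by sign changes. If $\bm z$ belongs to it and $T\cap S\ne\emptyset$, then
\begin{align*}
\|D_T\bm z^\sharp\|^2
&\le(1-\theta)\|D_{T\setminus S}\bm z\|^2+\theta\big(\|D_{T\cup S}\bm z\|^2+\|\bar{\bm g}\|^2\big)\\
&\le(1-\theta)V_{|T|-1}+\theta\big(V_d+\|\bar{\bm g}\|^2\big)=V_{|T|}.
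\end{align*}
The constraints with $T\cap S=\emptyset$ are unaffected. The set is therefore invariant. The result follows from Lemma~\ref{lem_support}(i) and $(1-\theta)^{-d}\le e^{2\theta d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_orth}(ii)]
Let $L_j$ be the supremum of the \emph{length} $\sum_t\|D_{S_t}\bxi_{t-1}\|$ over finite sequences $\bxi_t=A_{S_t}\bxi_{t-1}$ with $\|\bxi_0\|\le1$ and $|\bigcup_tS_t|\le j$. Put $L_j=0$ for $j\le0$. For $\bbeta_0=0$, symmetry of the matrices $A_S$ gives
\[
\bxi^\top\bbeta_k=\alpha\sum_{t=1}^k\bm g^\top D_{S_t}A_{S_{t+1}}\cdots A_{S_k}\bxi.
\]
Thus $R_\alpha\le\alpha\|\bm g\|L_d$. It suffices to prove
\begin{equation}\label{eq_recursion}
L_j+1\le(9d^2/\eta)(L_{j-m}+1),\qquad j\in[d].
\end{equation}

\textbf{Step 1.} We construct a decreasing potential. Let $\kappa=1/(4\sqrt m)$. The assumptions imply $\|\widetilde N\|^2\le\kappa/2$ and $\max|\widetilde N_{ij}|\le1/(8m)$. For $\tau>0$, define
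\[
\psi_\tau(x)=
\begin{cases}
\kappa x^2/\tau,&|x|\le\tau,\\
|x|-(1-\kappa)\tau,&|x|>\tau,
\end{cases}
\qquad
h(\bxi)=\min_{\tau\ge0}\Big\{2m\tau+\sum_i\psi_\tau(\xi_i)\Big\},
\]
where $\psi_0(x)=|x|$. The function $\psi_1$ is convex and $\psi_\tau(x)=\tau\psi_1(x/\tau)$. Hence $\psi_\tau(x)$ is jointly convex and positively homogeneous in $(x,\tau)$, so $h$ is convex and subadditive. Also, $h$ is unchanged by sign changes, $0\le h(\bxi)\le\|\bxi\|_1$, and $\psi_\tau(x)\le x^2/\tau$.

Let $\tau$ attain the minimum for $\bxi$. Write $D_S\bxi=\bm v+\bm r$, where $\bm r$ is obtained by clipping the entries of $D_S\bxi$ to $[-\tau,\tau]$. Then
\[
\sum_{i\in S}\psi_\tau(\xi_i)=\|\bm v\|_1+\kappa\|\bm r\|^2/\tau,
\]
with the last term read as zero if $\tau=0$. Using the same $\tau$ in the definition of $h$,
\[
h(D_{S^c}\bxi+D_S\widetilde N\bm r)\le2m\tau+\sum_{i\notin S}\psi_\tau(\xi_i)+\frac{\kappa\|\bm r\|^2}{2\tau}.
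\]
The entries of $D_S\widetilde N\bm v$ are bounded by $\|\bm v\|_1/(8m)$. Using this number as the threshold,
\[
h(D_S\widetilde N\bm v)\le(1/4+4m\kappa^2)\|\bm v\|_1=\|\bm v\|_1/2.
\]
Subadditivity and \eqref{eq_flip} now yield
\begin{equation}\label{eq_drop}
h(A_S\bxi)\le h(\bxi)-\frac\eta2\sum_{i\in S}\psi_\tau(\xi_i).
\end{equation}

\textbf{Step 2.} Suppose that all masks lie in a set $Q$ of size $j$. We may assume $\bxi_0\in\RR^Q$. Divide the trajectory into phases. At the start of a phase, let $T\subset Q$ index the $\min(m,j)$ entries of largest absolute value, and let $u_0$ be the smallest of these absolute values. The phase ends with the first mask that meets $T$.

Before this last step, the component on $Q\setminus T$ evolves on its own and has norm at most $\sqrt d\,u_0$. These steps have total length at most $\sqrt d\,u_0L_{j-m}$. Let $\bxi$ be the vector just before the last step, whose mask is $S$. For $\tau>\sqrt d\,u_0$, the slope of $2m\tau+\sum_i\psi_\tau(\xi_i)$ in $\tau$ is at least $2m-m-\kappa>0$. The minimizing threshold is therefore at most $\sqrt d\,u_0$.

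Set $u=\|D_S\bxi\|_\infty\ge u_0$. Since $\psi_\tau(u)$ is nonincreasing in $\tau$, inequality \eqref{eq_drop} shows that the last step decreases $h$ by at least $\eta\kappa u/(2\sqrt d)$. The whole phase has length at most $\sqrt d\,u(L_{j-m}+1)$. The total decrease of $h$ is at most $\sqrt d$, and a final unfinished phase has length at most $L_{j-m}$. Consequently,
\[
L_j\le\frac{2d^{3/2}}{\eta\kappa}(L_{j-m}+1)+L_{j-m}.
\]
As $1/\kappa\le4\sqrt d$, this proves \eqref{eq_recursion}.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem_interp} and~\ref{lem_transfer} and Corollary~\ref{cor_range}}

\begin{proof}[Proof of Lemma~\ref{lem_interp}]
We have $\|A_S\bm v\|<\|\bm v\|$ unless $XD_S\bm v=0$, in which case $A_S\bm v=\bm v$. By uniqueness of the solution, the product of the $A_S$ over one cycle through $\mathcal F$ has norm less than one on $\RR^T$. Start in $\Omega_\alpha$ and repeat this cycle. The iterates stay in $\Omega_\alpha$, and $D_T\bbeta_k\to\bbeta^\star$.
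\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_transfer}]
Let $T\subset T'$ and $\bbeta\in\C(T')$. The set of $\bm z\in\RR^T$ with $\bm z+D_{T'\setminus T}\bbeta\in\C(T')$ is nonempty, closed, convex and invariant under the masks contained in $T$. It therefore contains $\C(T)$. Thus
\begin{equation}\label{eq_overwrite}
\C(T)+D_{T'\setminus T}\C(T')\subset\C(T'),\qquad
\W(T)+D_{T'\setminus T}\W(T')\subset\W(T').
\end{equation}
Since every $\W(T)$ contains zero, we obtain monotonicity and invariance under $D_S$. By Lemma~\ref{lem_support}(ii), $\W(T)$ is preserved by $I_d-\alpha'D_S\XX D_S$ for all $\alpha'\le\alpha$ and $S\subset T$. Taking powers and limits gives the exponential. This proves (i).

Next, let $i\notin T$, $\bm z\in\C(T)$ and $S\subset T$. We claim that
\begin{equation}\label{eq_target}
\big(g_i-(\XX D_S\bm z)_i\big)/\XX_{ii}
\end{equation}
is the $i$-th coordinate of a point of $\C(T\cup\{i\})$. Let $b$ be the maximum of that coordinate on this set. By \eqref{eq_overwrite}, the set contains $\bm z+b\bm e_i$. Applying the mask $S\cup\{i\}$ gives
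\[
b+\alpha\big(g_i-(\XX D_S\bm z)_i-\XX_{ii}b\big)\le b.
\]
Hence \eqref{eq_target} is at most $b$. The same argument for the minimum, together with convexity, proves the claim.

The set $\C(\{j\})$ consists of the point $(g_j/\XX_{jj})\bm e_j$, so the first assertion of (ii) follows from \eqref{eq_overwrite}. For the second, subtract the values of \eqref{eq_target} for $S=\emptyset$ and $S=\{j\}$, and apply $D_{\{i\}}$.

Subtracting \eqref{eq_target} for two points of $\C(T)$ shows that $(\XX D_S\bm z)_i\bm e_i/\XX_{ii}\in\W(T\cup\{i\})$ for every $\bm z\in\W(T)$. Choose $S$ to collect either the positive or the negative terms $\XX_{ik}z_k$, whichever have the larger absolute sum. This proves (iii) for $L=\{i\}$. The general case follows by adding the indices of $L$ one at a time in \eqref{eq_overwrite}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor_range}]
At rate $\alpha'=1/\|\XX\|$, Lemma~\ref{lem_transfer} shows that the span of $\W([d])$ is a nonzero coordinate subspace preserved by $\XX$. By connectivity, it equals $\RR^d$. The affine hull of a nonempty set that is invariant at rate $\alpha$ is invariant at every rate. It contains $\C_{\alpha'}$ and is therefore $\RR^d$.

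Let $\bm u$ be a leading eigenvector of $\XX$ and $\phi(\bbeta)=\bm u^\top(\XX\bbeta-\bm g)$. Then $\phi\circ f_{[d]}=(1-\alpha\|\XX\|)\phi$. The points reachable from a given vector form an invariant set, so one of them has $\phi\ne0$. Repeating the full mask from that point gives unbounded iterates.

The support of a stationary law is also invariant, so $\EE|\phi|^q>0$ under that law. Stationarity gives $\EE|\phi|^q\ge p^d(\alpha\|\XX\|-1)^q\,\EE|\phi|^q$, which proves the last assertion.
\end{proof}

\section{Proofs in Section~\ref{sec_gauss}}

\subsection{Proof of Lemma~\ref{lem_chi}}

\begin{proof}
The constants may depend on $\gamma$. Almost surely, the entries of $X$ are algebraically independent over $\mathbb Q$, and we assume this throughout.

\textbf{Step 1.} We bound a family of determinants from below. Stack $XD_{S_1},\ldots,XD_{S_\ell}$ vertically. Regard a square minor that is not identically zero as an integer polynomial in the entries of $X$, and divide it by the greatest common divisor of its coefficients. Call the result an \emph{$\ell$-minor}. We claim that, with probability at least $1-e^{-d}$,
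\begin{equation}\label{eq_minor}
|F(X)|\ge d^{k/2}e^{-C\ell d}\quad\text{for every $\ell\ge1$ and every $\ell$-minor $F$ of order $k$.}
\end{equation}

The polynomial $F$ is multilinear in $k$ columns of $X$. Group these columns by their membership in $S_1,\ldots,S_\ell$. There are at most $2^\ell$ groups, of sizes $k_\tau$. Exchanging two columns in one group changes the sign of $F$. Thus one nonzero coefficient produces $\prod_\tau k_\tau!$ distinct monomials with nonzero integer coefficients. Since the monomials are orthonormal,
\[
\EE F^2\ge\prod_\tau k_\tau!\ge k!\,2^{-\ell k}\ge d^ke^{-d}2^{-\ell d}.
\]
There are at most $2^{\ell d+\ell n+d}$ choices of masks, rows and columns. Lemma~\ref{lem_multi} and a union bound over these choices and over $\ell$ prove \eqref{eq_minor}.

\textbf{Step 2.} Fix a chain $S_1,\ldots,S_m$. Let $T_j$ be the set of coordinates that do not vanish identically on $K_j$, and let $r_j$ be the rank of $\bm1_{S_1},\ldots,\bm1_{S_j}$ restricted to $T_j$. Almost surely, for all chains,
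\begin{equation}\label{eq_dim}
\dim K_j=|T_j|-nr_j.
\end{equation}

To see this, fix $T\subset[d]$ and an $r\times|T|$ matrix $B$ with entries in $\{0,1\}$ and independent rows. Consider
\[
(X,\bbeta)\longmapsto X_T\,\diag(\bbeta)B^\top\in\RR^{n\times r},\qquad\bbeta\in(\RR\setminus\{0\})^{|T|}.
\]
Its derivative in $X$ is surjective. By the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2), for almost every $X$ zero is a regular value of the resulting map of $\bbeta$. That map is linear. Hence it has rank $nr$ whenever its kernel contains a vector with no zero entry. There are only finitely many pairs $(T,B)$, and $K_j$ contains a vector with support exactly $T_j$. This proves \eqref{eq_dim}.

\textbf{Step 3.} Put $k_j=\dim K_{j-1}-\dim K_j\le n$. Let $r_j'$ be the rank of $\bm1_{S_1},\ldots,\bm1_{S_{j-1}}$ restricted to $T_j$. Then $r_j'\le r_{j-1}$ and $r_j-r_j'\in\{0,1\}$. Call step $j$ \emph{light} if $r_j=r_j'=r_{j-1}$, and \emph{heavy} otherwise.

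If $r_j=r_j'+1$, then $\dim K_{j-1}\ge|T_j|-nr_j'=\dim K_j+n$. This happens at most $d/n$ times. Since $r_0=0$, we also have
\[
\sum_j(r_{j-1}-r_j')=\sum_j(r_j-r_j')-r_m\le d/n.
\]
There are therefore at most $2d/n$ heavy steps.

For a light step, let $E_j=T_{j-1}\setminus T_j$. These sets are disjoint, and $|E_j|=k_j$ by \eqref{eq_dim}. Some rational combination $\bm b$ of the earlier indicator vectors agrees with $\bm1_{S_j}$ on $T_j$. Put $\bm c_j=D_{E_j}(\bm1_{S_j}-\bm b)$. Then
\begin{equation}\label{eq_light}
XD_{S_j}=X\diag(\bm c_j)\quad\text{on }K_{j-1}.
\end{equation}

\textbf{Step 4.} Let $k=\sum_jk_j\le d$, and let $\Pi$ be the product, over $j$, of all nonzero singular values of $XD_{S_j}$ on $K_{j-1}$. Then $\prod_j\|X\|/\sigma_j\le\|X\|^k/\Pi$. Choose a set $I_j$ of $k_j$ rows from each $XD_{S_j}$ and a set $J$ of $k$ columns, and denote the resulting minor by $\Delta_{I,J}$. If the selected rows before block $j$ are independent, they span $K_{j-1}^\perp$. Successive orthogonalization and the Cauchy--Binet formula therefore give
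\begin{equation}\label{eq_CB}
\Pi^2=\sum_{I,J}\Delta_{I,J}^2.
\end{equation}

By \eqref{eq_light}, we may replace each light block by $X\diag(\bm c_j)$, working from last to first, without changing any $\Delta_{I,J}$. Indeed, either the replacement is a row operation, or the earlier selected rows are dependent and the minor is zero. The $k_j$ rows of a replaced block are supported on the $k_j$ columns $E_j$. Write $E=\bigcup_{j\text{ light}}E_j$. The minor vanishes unless $E\subset J$, and in that case
\begin{equation}\label{eq_factor}
\Delta_{I,J}=\pm a\,\Delta'_{I,J}\prod_{j\text{ light}}\det X_{I_j,E_j}.
\end{equation}
Here $a=\prod_{j\text{ light}}\prod_{i\in E_j}(\bm c_j)_i$ is rational, and $\Delta'_{I,J}$ is the minor of the heavy rows on $J\setminus E$. An empty minor equals one.

Fix $(I,J)$ with $\Delta_{I,J}\ne0$. By algebraic independence, \eqref{eq_factor} is a polynomial identity. Its last product has a coefficient equal to $\pm1$ and shares no variable with $\Delta'_{I,J}$. Hence $a\Delta'_{I,J}$ has integer coefficients. It is a nonzero integer multiple of an $\ell$-minor with $\ell\le2d/n$, or a nonzero integer if no step is heavy. Summing \eqref{eq_CB} over the light rows only, and using \eqref{eq_minor}, we get
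\[
\Pi\ge d^{(k-|E|)/2}e^{-Cd^2/n}\prod_{j\text{ light}}\vol(X_{E_j}).
\]

Merge two of the sets $E_j$ whenever their union has size at most $n$, and repeat. Merging cannot increase the product of volumes, and at most $2d/n+1$ sets remain. For each remaining set $E'$, the case $\ell=1$ of \eqref{eq_minor} gives $\vol(X_{E'})\ge d^{|E'|/2}e^{-Cd}$. Thus $\Pi\ge d^{k/2}e^{-C(d+d^2/n)}$. Finally, $\|X\|\le(\sqrt\gamma+2)\sqrt d$ with probability at least $1-e^{-d/2}$, and $d\le\gamma d^2/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_gauss}}

By increasing $C$, we may assume that $d$ is large.

\begin{proof}[Proof of the upper bounds]
For any fixed $\gamma'\ge\gamma$ and $n\le\gamma'd$, inequality \eqref{eq_chain_s} and Lemma~\ref{lem_chi} give $\log(R_\alpha/s)\le Cd^2/n\le C\Lambda(n,d)$.

Choose $\gamma'$ large in terms of $\eta$, and let $n>\gamma'd$. By Lemma~\ref{lem_DS}, Bernstein's inequality and a union bound over the entries, with probability at least $1-C/d$ we may take
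\[
\lambda=n,\qquad\epsilon=6\sqrt{d/n}\le\eta/8,\qquad\mu=C\sqrt{(\log d)/n}
\]
in Theorem~\ref{thm_orth}. On this event, $\alpha n\le2-\eta/2$ and $\|\bm g\|/n\le2s$. Apply part (ii) with $\eta/2$ in place of $\eta$ and
\[
m=\min\Big\{d,\Big\lfloor c\min\big(n^2/d^2,\sqrt{n/\log d}\big)\Big\rfloor\Big\}\ge1.
\]
This gives $\log(R_\alpha/s)\le C(1+d^3/n^2+d\sqrt{(\log d)/n})\log d$, which implies the second bound. If $n\ge d^2$, then $d\epsilon^2\le36$, and part (i) gives the third.
\end{proof}

\begin{proof}[Proof of the lower bound for $2\le n\le d/6$]
Let $m=\lfloor d/(6n)\rfloor$. Choose one index, denoted by $0$, and further pairwise disjoint blocks
\[
O,\ F,\ G_1,\ldots,G_m,\ H_1,\ldots,H_m,\ H_1',\ldots,H_m',
\]
each consisting of $n$ indices. The norm of a row of the inverse of a square Gaussian matrix is distributed as $1/|Z|$ with $Z$ standard normal. Together with Lemma~\ref{lem_DS}, this shows that, with probability at least $1-C/d$, every block $B$ satisfies $\|X\|\|X_B^{-1}\|\le\kappa:=3d^3$.

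For an index $i$ in a block, let $Q_i$ be the projection of $\RR^n$ onto $\RR\bm x_i$ along the other columns of that block. Then $\|Q_i\|\le\kappa$. Let $h_a$ be the first index of $H_a$. Let $G^\circ$ be the union of the $G_b$, with the last index of each removed. Given $\bm y$, choose $j\in F$ such that the corresponding row $\bm z^\top$ of $X_F^{-1}$ maximizes $|\bm z^\top\bm y|$. Then
\begin{equation}\label{eq_zy}
|\bm z^\top\bm y|\ge\|\bm z\|\|\bm y\|/(\kappa\sqrt n).
\end{equation}

\textbf{Step 1.} For $\varepsilon\in\{-1,0,1\}^{[m]\times G^\circ}$, put
\[
\bm w_a=\sum_{i\in G^\circ}\varepsilon_{ai}Q_i\bm x_0,\qquad
\omega(\varepsilon)=\sum_{a=1}^m\bm z^\top Q_{h_a}\bm w_a.
\]
Almost surely, $\omega(\varepsilon)\ne0$ for every $\varepsilon\ne0$ and every choice of $j$. To prove this, let $E$ be an $n\times n$ diagonal matrix that is not a multiple of the identity, and let $\bm u,\bm v\ne0$. As $Z$ ranges over invertible matrices, $ZEZ^{-1}\bm v$ takes every value not parallel to $\bm v$. Thus $\bm u^\top ZEZ^{-1}\bm v$ is a nonconstant rational function of $Z$, and has no atoms when $Z$ is Gaussian.

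Suppose that row $a$ of $\varepsilon$ is nonzero on $G_b$. The omitted index of $G_b$ has coefficient zero, so the observation applies to $Z=X_{G_b}$, conditionally on all other columns. It gives $\bm w_a\ne0$ almost surely. Since $n\ge2$, it applies again to $Z=X_{H_a}$ and gives $\omega(\varepsilon)\ne0$ almost surely.

The linear form $\omega$ has $M=m^2(n-1)\ge d^2/(288n)$ coefficients, each bounded by $\kappa^2\|\bm z\|\|X\|$. Apply the pigeonhole principle to their $2^M$ subset sums. We find $\varepsilon\ne0$ with
\begin{equation}\label{eq_pivot}
0<|\omega(\varepsilon)|\le\frac{M\kappa^2\|\bm z\|\|X\|}{2^M-1}.
\end{equation}

\textbf{Step 2.} Let $G_a^\pm=\{i\in G^\circ:\varepsilon_{ai}=\pm1\}$. Impose $XD_S\bbeta=\bm y$ for the masks
\[
O,\qquad O\cup G_a\cup\{0\},\qquad O\cup H_a'\cup G_a^+,\qquad O\cup H_a\cup H_a'\cup G_a^-,\qquad a\in[m].
\]
The first equation determines $D_O\bbeta$, and subtracting it makes the other equations homogeneous. Given $\beta_0=t$, they determine all coordinates in the blocks $G_a,H_a',H_a$. In particular,
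\[
\bm x_i\beta_i=-tQ_i\bm x_0\quad(i\in G^\circ),\qquad
XD_{H_a}\bbeta=-t\bm w_a,\qquad
\bm x_{h_a}\beta_{h_a}=-tQ_{h_a}\bm w_a.
\]
Add the equation for the mask $(F\setminus\{j\})\cup\{h_1,\ldots,h_m\}$. The columns indexed by $F\setminus\{j\}$ form a basis of $\bm z^\perp$. This equation is therefore solvable exactly when $-t\omega(\varepsilon)=\bm z^\top\bm y$, and then it determines the remaining coordinates. The whole system has a unique solution. Lemma~\ref{lem_interp}, \eqref{eq_zy} and \eqref{eq_pivot} yield
\[
R_\alpha\ge|t|\ge\frac{2^M-1}{M\kappa^3\sqrt n}\,\frac{\|\bm y\|}{\|X\|}\ge d^{-C}e^{cd^2/n}s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound for $n>d/6$]
Let $j$ maximize $|g_j|$, so that $|g_j|/\XX_{jj}\ge s/\sqrt d$. If $n>d^2$, then $\Lambda(n,d)\le1$, and Lemma~\ref{lem_transfer}(ii) suffices. Assume $n\le d^2$.

Let $b=\lfloor\delta d\rfloor$ for a sufficiently small absolute constant $\delta$. Fix two disjoint sets of $2b$ indices. We carry out the construction below in both, without reference to $\bm y$, and then use one that does not contain $j$. Write it as $Q=B\cup B'$ with $|B|=|B'|=b$, and fix $k_0\in B$. With probability at least $1-C/d$, the matrix $N=X_Q^\top X_Q/n-I_{2b}$ and the column $\bm x_{k_0}$ satisfy
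\begin{equation}\label{eq_event}
\|N\|\le9\sqrt{b/n}\le\frac12,\qquad
\min_{i\ne k_0}\frac{|\XX_{ik_0}|}{\|\bm x_{k_0}\|}\ge d^{-2}.
\end{equation}
In particular, $n/2\le\XX_{ii}\le3n/2$ for $i\in Q$. By Lemma~\ref{lem_transfer}(i) and (ii), $d^{-4}s\,\bm e_{k_0}\in\W(B\cup\{j\})$.

\textbf{Step 1.} Let $m=\lceil C_0\min(\sqrt n,n^2/d^2)\rceil$, where $C_0$ is a large constant. Start with $\bm z=\bm e_{k_0}$. Reveal the columns of $B$, and then those of $B'$ one at a time. Call a new index $i$ \emph{good} if
\begin{equation}\label{eq_good}
\sum_k\frac{|\XX_{ik}|}{\|\bm x_k\|}|z_k|\ge\frac{\|\bm z\|_1}{16}
\qquad\text{and}\qquad
\sum_{k\in B}\frac{|\XX_{ik}|}{\|\bm x_k\|}\ge\frac b{16}.
\end{equation}
Whenever $m$ new good indices have been collected, call their set $L$. Put $w=\|\bm z\|_1/(70\sqrt n)$ and $S=B\cup L$. Replace $\bm z$ by a vector of largest $\ell^1$-norm among
\begin{equation}\label{eq_candidates}
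w\bm1_L,\qquad wD_B\exp(-D_S\XX D_S/n)\bm v,\quad\bm v\in\{-1,1\}^L.
\end{equation}

The current vector $\bm z$ is nonzero, is supported on revealed indices, and depends only on revealed columns. Conditionally on these columns, each $\XX_{ik}/\|\bm x_k\|$ in \eqref{eq_good} is standard normal. Its absolute value is below $1/8$ with probability at most $1/10$. A weighted average of these absolute values can be below $1/16$ only if more than half of the weight is on values below $1/8$. By Markov's inequality, this has probability at most $1/5$. Each index is therefore good with conditional probability at least $3/5$. By Azuma's inequality, with probability at least $1-e^{-b/50}$ there are at least $b/2$ good indices, and hence at least $\lfloor b/(2m)\rfloor$ replacements.

\textbf{Step 2.} We work on the event \eqref{eq_event}. For a good index, the first inequality in \eqref{eq_good} gives
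\[
\frac1{2\XX_{ii}}\sum_k|\XX_{ik}z_k|\ge\frac{\sqrt{n/2}}{48n}\|\bm z\|_1\ge w.
\]
By Lemma~\ref{lem_transfer}(i) and (iii) and induction, the current vector always satisfies $d^{-4}s\,\bm z\in\W(T)$, where $T$ consists of $j$, the set $B$ and the sets $L$ used so far.

It remains to show that each replacement doubles $\|\bm z\|_1$. The first vector in \eqref{eq_candidates} has $\ell^1$-norm $m\|\bm z\|_1/(70\sqrt n)$. For uniformly random signs $\bm v$, Khintchine's inequality, the Cauchy--Schwarz inequality and the second condition in \eqref{eq_good} give
\[
\EE_{\bm v}\|N_{B,L}\bm v\|_1\ge\frac1{\sqrt{2m}}\sum_{k\in B}\sum_{i\in L}|N_{ki}|\ge\frac{b\sqrt m}{33\sqrt n}.
\]
On $\RR^S$, the exponential in \eqref{eq_candidates} equals $e^{-1}(I-N_{S,S}+E)$ with $\|E\|\le\|N\|^2\le81b/n$. For some choice of signs, the second vector in \eqref{eq_candidates} thus has $\ell^1$-norm at least
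\[
\frac we\Big(\frac{b\sqrt m}{33\sqrt n}-\frac{81b}{n}\sqrt{bm}\Big)\ge c\sqrt m\,\frac dn\,\|\bm z\|_1.
\]
Here we used $b/n\le6\delta$ and the smallness of $\delta$. For $C_0$ large, one of the two candidates doubles the norm.

Since $n>d/6$, we have $m\le C\min(\sqrt n,n^2/d^2)$. Therefore
\[
2\sqrt d\,R_\alpha\ge d^{-4}s\,2^{\lfloor b/(2m)\rfloor},\qquad
\frac b{2m}\ge c\max\Big(\frac d{\sqrt n},\frac{d^3}{n^2}\Big)\ge c\,\Lambda(n,d).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm_one}}

\begin{proof}
Write $X=(x_1,\ldots,x_d)$, so that $s=|y|/\|X\|$. For a chain of length $m$, the product $\prod_j\sigma_j$ is the volume spanned by the rows $XD_{S_j}$. It is at least the absolute value of a nonzero $m\times m$ minor. Such a minor is a nonzero integer times a product of $m$ distinct entries of $X$. Hence, by the law of large numbers,
\[
\log\chi(X)\le\sum_{i=1}^d\log\frac{\|X\|}{|x_i|}=\frac d2\log d+O_{\PP}(d).
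\]
Theorem~\ref{thm_chain} gives the upper bound.

For the lower bound, Lemma~\ref{lem_AV} provides an invertible $B\in\{0,1\}^{(d-1)\times(d-1)}$ and indices $i,j$ with $|(B^{-1})_{ij}|=d^{(1/2+o(1))d}$. Use as masks the singleton $\{d\}$, the support of row $j$ of $B$, and the support of each other row with $d$ adjoined. The interpolation equations reduce to
\[
x_d\beta_d=y,\qquad B(x_1\beta_1,\ldots,x_{d-1}\beta_{d-1})^\top=y\bm e_j.
\]
Their unique solution satisfies $|\beta_i|=|(B^{-1})_{ij}||y|/|x_i|\ge|(B^{-1})_{ij}|\,s$. Lemma~\ref{lem_interp} completes the proof.
\end{proof}

\end{document}
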